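# Stochastic Approximation with State Dependent Noise That Jumps across Switching Surfaces: w.p.1 Convergence and Trapping at Corners

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $X_{n+1}=X_n+a_n[h(X_n,\xi_n)+\psi_n]$, where the $\psi_n$ are i.i.d. and centered, and the conditional expectations of $h$ may jump as the state crosses any of finitely many smooth hypersurfaces. We assume a continuous mean field, locally bounded and piecewise uniformly continuous averaging corrections, noise that is nondegenerate across the surfaces, a Liapunov condition, $a_{n+1}/a_n\to1$, and $E|\psi_n|^p+\sum a_n^p<\infty$ for some $p\in(1,2]$. The iterates are then bounded w.p.1 and follow the mean differential equation, except possibly where two surfaces meet, both tangent to the mean field and both with finite variance of $\psi_n$ in the normal direction. For hyperplanes in $R^r$, the equation is valid for all such algorithms if and only if $r\le2$ or the normals of finite variance are all parallel. Discontinuous mean fields are treated away from attracting surfaces and such corners.

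## 1. Introduction

Reference [1] gives an averaging method for proving boundedness and w.p.1 convergence of stochastic approximations with discontinuous dynamics. We consider the algorithm

$$X_{n+1}=X_n+a_n[h(X_n,\xi_n)+\psi_n],\qquad X_n\in R^r, \tag{1.1}$$

where $\{\xi_n\}$ may be correlated and state dependent, and $\{\psi_n\}$ is an independent observation noise, possibly zero. In Theorem 1 of [1], and in its state dependent form, Kushner allows $h$ to be discontinuous, but its conditional expectations must be smooth in $x$. This fails, in general, if the transition law of $\{\xi_n\}$ is selected by a threshold rule on $X_n$.

Later results retain some form of continuity. Hölder conditions are used in [2, 3]. Fort, Moulines, Schreck and Vihola [4] allow discontinuous $h$, but require a Hölder continuous kernel and a Hölder condition on the mean oscillation of $h$. Borkar [5] and Yaji and Bhatnagar [6] obtain differential inclusions for continuous kernels, and Nguyen and Yin [7] do so for exogenous noise. Andrieu and Vihola [8] admit nonsmooth kernels by altering the algorithm, which is frozen for ever longer periods. The survey [9, Section 6.2] singles out kernels that jump with the iterate as a substantially harder case.

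Here the algorithm is left unchanged, and jumps are allowed across finitely many $C^1$ hypersurfaces. Each crossing produces an error as large as one step, so the question is whether crossings have zero frequency. Under the assumptions of Section 2, we show that they do, even along a surface to which the mean field is tangent. The only possible exceptions are points where two such tangent surfaces meet and $\psi_n$ has finite variance across both. There the iterates can be trapped, and convergence can fail w.p.1. Thus observation noise with infinite variance in every direction removes all restrictions on how the surfaces meet.

The perturbed test function method is taken from [1]. The trap is modeled on the positive recurrence of zero drift walks in a quadrant or a complex of quadrants [10, 11]. The use of infinite variance is suggested by the sublinear growth of the potential kernel [12]; see also [13] on local perturbations and [14] on Liapunov functions for power tails. The new ingredients are a sublinear test function for an arbitrary centered law of infinite variance, which tolerates bounded martingale perturbations, and a way of combining such functions at intersections of any number of surfaces. We do not recover the results of [4–6] on unbounded $h$ or nonunique invariant measures.

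The main theorem is in Section 2, and the crossing estimate on which it rests is proved in Section 3. Section 4 treats discontinuous mean fields. Markov noise and two examples are discussed in Section 5. Section 6 contains the trap and the necessary and sufficient condition for hyperplanes.

## 2. The Algorithm (1.1)

**Assumptions.** Let $\mathcal F_n$ be generated by the initial data and $\{\xi_j,\psi_j,\ j<n\}$, and let $E_n,P_n$ denote conditioning on $\mathcal F_n$. Set $\rho_n=a_{n+1}/a_n$. The constant $K$ may vary from line to line, and $x'y$ is the inner product.

Let $g_1,\dots,g_m$, $m\ge0$, be $C^1$ functions with $\nabla g_i\ne0$ on $S_i=\{g_i=0\}$, and put $S=\bigcup S_i$. A *cell* is a set obtained by prescribing a nonzero sign for each $g_i$. If $m=0$, the only cell is $R^r$.

**(H1)** $a_n>0$, $\sum a_n=\infty$, and $\{\rho_n\}$ is bounded. The $\psi_n$ have a common law with mean zero, and $\psi_n$ is independent of $(\mathcal F_n,\xi_n)$. For some $p\in(1,2]$, $E|\psi_0|^p<\infty$ and $\sum a_n^p<\infty$. The function $h$ is measurable, and is bounded when $x$ is in a bounded set.

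**(H2)** There are a continuous $\bar h(\cdot)$ and jointly measurable random functions $u_n(\cdot)$, uniformly bounded on bounded sets, such that

$$M_n\equiv h(X_n,\xi_n)+\rho_nu_{n+1}(X_n)-u_n(X_n)-\bar h(X_n)\quad\text{satisfies}\quad E_nM_n=0. \tag{2.1}$$

Here $u_0$ is $\mathcal F_0$-measurable and $u_{n+1}$ is $(\mathcal F_n,\xi_n)$-measurable.

**(H3)** On each bounded subset of each cell, the functions $\rho_nu_{n+1}(\cdot)$ have a common nonrandom modulus of continuity.

**(H4)** If $m\geq1$, then $\rho_n\to1$, and for each $i$ and $x\in S_i$ there is a $\delta>0$ such that, for both $e=\pm\nabla g_i(x)$,

$$P_n\{e'[h(X_n,\xi_n)+\psi_n]\ge\delta\}\ge\delta\quad\text{when } |X_n-x|<\delta .$$

**(H5)** There is a $C^2$ function $V\ge0$, with $V_{xx}$ bounded and $V(x)\to\infty$ as $|x|\to\infty$, with the following properties. Put $v_n(x)=V_x'(x)u_n(x)$. Then

$$|v_n(x)|\le K(1+V(x)),\qquad E_n|h(X_n,\xi_n)|^2\le K(1+V(X_n)).$$

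Let $\hat X_{n+1}$ be the right side of (1.1) with $\hat\psi_n=\psi_nI\{a_n|\psi_n|\le1\}$ in place of $\psi_n$. For some $\lambda_0$ and all large $n$, on $\{V(X_n)>\lambda_0\}$,

$$V_x'(X_n)\bar h(X_n)+\rho_nE_n[v_{n+1}(\hat X_{n+1})-v_{n+1}(X_n)]\le0. \tag{2.2}$$

Conditions (A1)–(A7) of [1] imply these with $m=0$, $\psi_n=0$, $p=2$ and

$$u_n(x)=a_n^{-1}\sum_{j\ge n}a_jE_n[h(x,\xi_j)-\bar h(x)].$$

Indeed, (A3) and (A6), applied to test functions equal to the coordinates on a large ball, give (H2) and (H3). Conditions (A2)–(A5) and the bound following (2.4) of [1] give (H5).

Condition (H5) needs no continuity of $u_n$. For example, it holds with $V=|x|^2$ if $u_n$ is uniformly bounded, $|h(x,\xi)|\le K(1+|x|)$, and $x'\bar h(x)/|x|\to-\infty$. In that case the second term of (2.2) is $O(1+|X_n|)$. The inequality in (H4) is a nondegeneracy condition of the kind used in [15]. It is automatic if $e'\psi_0$ is unbounded above for every $e\ne0$.

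Call $S_i$ *critical at* $x$ if

$$g_i(x)=0,\qquad \nabla g_i(x)'\bar h(x)=0,\qquad E|\nabla g_i(x)'\psi_0|^2<\infty .$$

Let $\Gamma$ be the set of points at which at least two of the $S_i$ are critical. The directions of finite variance form a subspace, so $\Gamma$ is closed.

Put $t_n=\sum_{i<n}a_i$. Let $X^0(\cdot)$ be the piecewise linear path with $X^0(t_n)=X_n$, constant for $t\le0$, and set $X^n(t)=X^0(t_n+t)$. A *limit path* is a limit, uniform on bounded intervals, of a subsequence of $\{X^n(\cdot)\}$.

**Theorem 1.** *Assume (H1)–(H5). Then w.p.1 $\{X_n\}$ is bounded, $\{X^n(\cdot)\}$ is relatively compact, and every limit path $X(\cdot)$ is Lipschitz and satisfies*

$$\dot x=\bar h(x) \tag{2.3}$$

*on $\{t:X(t)\notin\Gamma\}$. Suppose also that $\Gamma$ is empty or is a countable set of zeros of $\bar h$. Then the following hold w.p.1.*

*(a) Every limit path solves (2.3) for all $t$, and the limit set of $\{X_n\}$ is a compact invariant set of (2.3).*

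*(b) If $\bar h$ is locally Lipschitz, this limit set is internally chain transitive. In that case, if $x_0$ is asymptotically stable and $X_n$ visits a compact subset of its domain of attraction infinitely often, then $X_n\to x_0$.*

*(c) If $V_x'\bar h\le0$ everywhere and $V$ maps $\Lambda=\{V_x'\bar h=0\}$ onto a set with empty interior, then $X_n\to\Lambda$.*

Define the crossing events $C_n^i=\{g_i(X_n)g_i(X_{n+1})\le0\}$ and $C_n=\bigcup_iC_n^i$. Off $C_n$, the points $X_n$ and $X_{n+1}$ lie in the same cell. The next lemma is proved in Section 3.

**Lemma 1.** *Assume (H1)–(H4). Let $x^*\notin\Gamma$ and $\varepsilon>0$. There are a neighborhood $U$ of $x^*$ and a $T_0$ such that, for each integer $T\ge T_0$ and all $n$ beyond a nonrandom $n_0(T)$,*

$$E_n\sum_{k=n}^{n+T-1}I(C_k)\le\varepsilon T\quad\text{on }\{X_n\in U\}. \tag{2.4}$$

**Proof of Theorem 1.** *Part 1. Boundedness.* Both $|Ea_n\hat\psi_n|$ and $E|a_n\hat\psi_n|^2$ are at most $a_n^pE|\psi_0|^p$, and $\sum|a_n\psi_n|^p<\infty$ w.p.1. Hence, w.p.1, $\sum a_n\psi_n$ converges and $\hat X_{n+1}=X_{n+1}$ eventually.

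Put $W_n=V+a_nv_n$ and $\Delta_n=W_{n+1}(\hat X_{n+1})-W_n(X_n)$. For large $n$,

$$|W_n-V|\le Ka_n(1+V)\le(1+V)/2.$$

Since $V\ge0$ and $V_{xx}$ is bounded, $|V_x|^2\le KV$. A second order expansion of $V$, with (2.1) and (2.2), gives

$$E_n\Delta_n\le Ka_n^p(1+V(X_n))\quad\text{on }\{V(X_n)>\lambda_0\}. \tag{2.5}$$

On $G_n=\{\lambda_0<V(X_n)\le\lambda_0+3\}$ we have $|\Delta_n|\le Ka_n(1+|\hat\psi_n|)$. So $\sum(\Delta_n-E_n\Delta_n)I(G_n)$ converges w.p.1. If $V(X_n)\le\lambda_0$ at a sufficiently late time, then $V(X_{n+1})\le\lambda_0+1$. During any ensuing run of the events $G_k$, the quantity $W_k(X_k)$ increases by at most $o(1)$, so the run cannot end by an upward exit. Thus $\{X_n\}$ is bounded if $V(X_n)\le\lambda_0$ infinitely often.

For the remaining case, fix a large $k$ and set

$$\Xi_n=(1+W_n(X_n))\,I\{V(X_j)>\lambda_0\text{ and }\hat\psi_j=\psi_j\text{ for }k\le j<n\}.$$

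Then $\Xi_n\ge0$, and (2.5) gives $E_n\Xi_{n+1}\le(1+Ka_n^p)\Xi_n$. So $\Xi_n$ has a finite limit w.p.1. Taking the union over $k$ proves boundedness.

*Part 2. The limit paths.* Put $B_k=\rho_k[u_{k+1}(X_{k+1})-u_{k+1}(X_k)]$. The increments of $X_k+a_ku_k(X_k)$ are $a_k[\bar h(X_k)+M_k+\psi_k+B_k]$. By localization, $\sum a_kM_k$ converges w.p.1. Therefore, w.p.1,

$$\sup_{l\ge n}\Big|X_l-X_n-\sum_{k=n}^{l-1}a_k[\bar h(X_k)+B_k]\Big|\to0,\qquad |B_k|\le KI(C_k)+o(1). \tag{2.6}$$

Here $K$ may be random, and the second bound uses (H3). Relative compactness and the Lipschitz property follow. If $m=0$, so does (2.3).

Let $m\ge1$, let $Q$ be a compact set disjoint from $\Gamma$, and let $\varepsilon>0$. By a finite covering, there is a $T$ for which (2.4) holds on $\{X_n\in Q\}$ for large $n$. Write $N_n$ for the sum in (2.4). The martingale $\sum_la_{lT}(N_{lT}-E_{lT}N_{lT})$ converges w.p.1. Discard the null sets for rational $\varepsilon$ and for a sequence of sets $Q$ whose interiors increase to $R^r\setminus\Gamma$.

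If a limit path avoids $\Gamma$ on $[s,t]$, it stays in the interior of one of these sets. Since $\rho_n\to1$, along the corresponding subsequence

$$\limsup_n\sum_{k:\ t_n+s\le t_k\le t_n+t}a_kI(C_k)\le\varepsilon(t-s). \tag{2.7}$$

As $\varepsilon$ is arbitrary, (2.6) gives (2.3) on $[s,t]$.

*Part 3. Assertions (a)–(c).* A Lipschitz path has derivative zero a.e. on the set where it equals a given point. Under the additional hypothesis, therefore, $\dot X=0=\bar h(X)$ a.e. on $\{X(t)\in\Gamma\}$. Each point of the limit set $L$ lies on a limit path contained in $L$. This proves (a).

For (b) we use the following result [16, Theorems 3.2, 5.7, 6.10]. Suppose that a path is bounded and uniformly continuous, and that all limits of its shifts solve a locally Lipschitz differential equation. Then its limit set is internally chain transitive, and is contained in any attractor whose basin it meets.

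For (c), suppose that $V(X_n)$ does not converge. Choose $\lambda_1<\lambda$ strictly between its lower and upper limits, with $\lambda\notin V(\Lambda)$. Shift the path to the times at which $V$ first reaches $\lambda$ after being below $\lambda_1$. We obtain a solution of (2.3) with $V(X(0))=\lambda$ and $V(X(t))\le\lambda$ for small $t<0$. This is impossible, since $V(X(t))$ has a negative derivative at $0$. Thus $V$ is constant on $L$, and invariance gives $L\subset\Lambda$. Q.E.D.

**Remark.** The additional hypothesis on $\Gamma$ holds in each of these cases:

- The surfaces are disjoint.
- At each point, $\bar h$ is tangent to at most one of them.
- $r=2$, and any two surfaces meet with independent normals.
- $\psi_0$ has infinite variance in every direction.

Assertion (c) is stated in [1] without the proviso on $V(\Lambda)$. The smoothness assumed there makes the errors summable, whereas ours vanish only on average. We do not claim (c) without the proviso.

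## 3. The Frequency of Crossings

Call $A:R\to[0,\infty)$ a *ramp* if it is nondecreasing, has Lipschitz constant at most 1, vanishes on $(-\infty,0]$, and satisfies $A(z)\to\infty$ and $A'(z)\to0$ as $z\to\infty$. For a ramp, $\mathrm{Lip}(A\vee d)\to0$ as $d\to\infty$. Write $z_\pm=\max(\pm z,0)$ and $\omega_R(y)=\min(y^2/R,|y|)$.

The functions $A^R(z)=2[(R^2+Rz_+)^{1/2}-R]$, $R\ge1$, are ramps and increase with $R$. Apply the inequality

$$\sqrt{(1+t)_+}\ge1+t/2-\min(t^2,|t|)$$

with $t=\eta/(R+z)$. For $z\ge0$ and integrable $\eta$, it gives

$$EA^R(z+\eta)-A^R(z)\ge\Big(\frac R{R+z}\Big)^{1/2}\big[E\eta-2E\omega_R(\eta)\big]. \tag{3.1}$$

When $E\eta=0$, this bound allows a small loss at each step. With infinite variance the loss can be avoided.

**Lemma 2.** *Let $\psi$ be real, with $E\psi=0$ and $E\psi^2=\infty$, and let $K_0<\infty$. After replacing $\psi$ by $-\psi$ if necessary, there is a ramp $A$ such that*

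$$EA(z+\psi+M)\ge A(z),\qquad z>0,$$

*for every $M$ independent of $\psi$ with $EM=0$ and $|M|\le K_0$.*

**Proof.** *Part 1. A divergent series.* Put $w(R)=E\omega_R(\psi)$. Then $w(R)$ is nonincreasing, and $Rw(R)$ increases to $E\psi^2=\infty$. In particular,

$$\min(y/R,1)\,w(y)\le w(R)\quad\text{for all }y,R>0. \tag{3.2}$$

We claim that $E[|\psi|/w(|\psi|);\,|\psi|\ge64]=\infty$. Otherwise choose $y_0$ with $E[|\psi|/w(|\psi|);\,|\psi|>y_0]\le1/2$. Then (3.2) gives $w(R)\le y_0^2/R+w(R)/2$. So $Rw(R)$ is bounded, a contradiction.

Put $R_k=2^k$, $q(z)=E(z+\psi)_-$, and

$$\kappa_k=[q(32R_k)-q(64R_k)]/w(R_k)\in[0,1].$$

The sum of the values of $\kappa_k$ for $\psi$ and for $-\psi$ is at least

$$\frac{32R_k}{w(R_k)}P\{64R_k\le|\psi|<128R_k\}\ \ge\ \frac1{512}E\Big[\frac{|\psi|}{w(|\psi|)};\ 64R_k\le|\psi|<128R_k\Big].$$

So we can choose the sign of $\psi$ such that $\sum_{k\geq0}\kappa_k=\infty$.

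*Part 2. One scale.* Let $G(y)=2y/(1+y)-\log(1+y)$ for $y\ge0$, and $G(y)=0$ for $y<0$. For $y>0$,

$$G'(y)=\frac{1-y}{(1+y)^2},\qquad G''(y)=\frac{y-3}{(1+y)^3}.$$

Put $G_R(z)=RG(z/R)$. Fix $z>0$ and let $D(y)=G_R(y)-G_R(z)-G_R'(z)(y-z)$. Since $|G'|\le1$ and $|G''|\le3$,

$$D(y)=D(y_+)+G_R'(z)y_-,\qquad D(y_+)\ge-2\omega_R(y-z).$$

If $z\ge32R$, then $D\ge0$ on $[0,\infty)$. On $[3R,\infty)$ this follows from convexity. At $0$ it follows from $G(y)-yG'(y)\le3-\log(1+y)<0$ for $y\ge32$. On $[0,3R]$ it then follows from concavity.

Let $\eta=\psi+M$. For $R\ge1$ we have $E\omega_R(\eta)\le K_1w(R)$, where $K_1=4+4K_0^2/w(1)$. Hence

$$EG_R(z+\eta)-G_R(z)\ge G_R'(z)E(z+\eta)_--2K_1w(R)I\{z<32R\}. \tag{3.3}$$

*Part 3. Summing the scales.* Let $c=\min(1/136,\,1/(8K_1))$. Define $s_0=1$, $\theta_k=c\kappa_ks_k$ and $s_{k+1}=s_k-\theta_k$. By Part 1, $s_k\to0$, so $\sum_{k\ge l}\theta_k=s_l$. Set $A=\sum_k\theta_kG_{R_k}$. Then $|A'|\le1$, and $A'(z)\to0$ by dominated convergence.

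Given $z>0$, let $l\geq0$ be the least index with $z<32R_l$. Then $G'(z/R_k)$ is at least $1/3$ for $k\ge l+7$, at least $-1$ for $l\le k<l+7$, and at least $-2^{k-l}$ for $k<l$. Also $s_k\le(4/3)^{l-k}s_l$ for $k\le l$. Therefore

$$A'(z)\ge s_l\Big[\frac{1-7c}3-7c-2c\Big]\ge\frac{s_l}4\ge\frac14\Big(\frac34\Big)^l .$$

For $l\geq1$ this holds on an interval of length $16\cdot2^l$. So $A(z)\to\infty$, and $A$ is a ramp.

By Jensen's inequality, $E(z+\eta)_-\ge q(z)\ge q(32R_l)$. By telescoping,

$$\sum_{k\ge l}\theta_kw(R_k)\le cs_l\,q(32R_l).$$

Summing (3.3) now yields

$$EA(z+\eta)-A(z)\ge s_l\,q(32R_l)\,(1/4-2K_1c)\ge0.\qquad\text{Q.E.D.}$$

**Proof of Lemma 1.** We construct a function that gains a fixed amount, on average, at each crossing, but grows only sublinearly in time.

*Part 1. Rescaling.* Let $N=\{j:g_j(x^*)=0\}$. Let $Q$ be a closed ball about $x^*$ that meets no other surface, and let $U_\kappa$ be the open ball of radius $\kappa$ about $x^*$, with $U_{3\kappa}\subset Q$. Consider steps $k\in[n,n+T)$ with $X_k\in U_{2\kappa}$.

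In this proof, $o(1)$ denotes a quantity with a nonrandom bound that can be made arbitrarily small by taking $\kappa$ small, independently of $T$, and then $n$ large. For example, $P_k\{X_{k+1}\notin Q\}=o(1)$. So we may drop the surfaces with $j\notin N$, and alter the other $g_j$ outside $Q$ to be globally Lipschitz. This changes $P_k(C_k)$ by $o(1)$.

For $j\in N$ put $e_j=\nabla g_j(x^*)$, $\mu_j=e_j'\bar h(x^*)$, and

$$Z_k^j=g_j(X_k)/a_n,\qquad \tilde Z_k^j=Z_k^j+e_j'u_k(X_k)I\{X_k\in Q\}.$$

Since $g_j$ is $C^1$ near $x^*$, $\psi_k$ is integrable and $a_k/a_n\to1$,

$$E_k\big|Z_{k+1}^j-Z_k^j-e_j'[h(X_k,\xi_k)+\psi_k]\big|=o(1). \tag{3.4}$$

By (H4), there is thus a fixed $\delta\in(0,1)$ such that, for small $\kappa$ and large $n$,

$$P_k\{Z_{k+1}^j-Z_k^j\ge\delta\}\ge\delta. \tag{3.5}$$

By (3.4), (2.1), (H3) and the continuity of $\bar h$,

$$\tilde Z_{k+1}^j=\tilde Z_k^j+\eta_k^j+b_k^j,\qquad \eta_k^j=\mu_j+e_j'(M_k+\psi_k),\qquad E_k|b_k^j|\le K_0P_k(C_k)+o(1). \tag{3.6}$$

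Take $K_0\ge1$ large enough to bound $|\tilde Z^j_k-Z^j_k|$ and $|e_j'M_k|$ as well. Given $\mathcal F_k$, the variables $M_k$ and $\psi_k$ are independent. All of this holds for either sign of $g_j$.

*Part 2. The ramps.* At most one index $j_0\in N$ is critical at $x^*$. If there is none, ignore the references to $j_0$. For each noncritical $j$, choose the sign of $g_j$ and a ramp $A_j$ such that

$$E_kA_j(z+\eta_k^j)\ge A_j(z),\qquad z>0. \tag{3.7}$$

If $\mu_j\ne0$, make it positive and use (3.1) with a large fixed parameter. If $\mu_j=0$, use Lemma 2.

Put $A_{j_0}=\theta A^R$, where $\theta\in(0,1]$ and $R\ge1$ will be chosen below. By (3.1), inequality (3.7) holds for $j_0$ up to an error of at most

$$\varepsilon_R=2E\omega_R(K_0+|e_{j_0}'\psi_0|),$$

and $\varepsilon_R\to0$ as $R\to\infty$.

*Part 3. The test function.* Order the subsets of $N$ so that each precedes its proper supersets, and so that those not containing $j_0$ come first. Define $\beta$ by $\delta e^{\beta\delta}=2$. For each $J$ in turn, make the following choices.

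1. Put $c_\emptyset=0$. If $J$ has immediate predecessor $J^-$, put $c_J=c_{J^-}+m(d_{J^-}+1)+1$.
2. Choose $z_J\ge\delta$ with $A_j(z_J-\delta-K_0)>c_J+m$ for all $j\in J$. For $j_0$, impose this with $R=1$; it then holds for all $R$.
3. Put $\phi_J(z)=\min(1,e^{\beta(z-z_J)})I\{z\ge0\}$ and $\gamma_J=\phi_J(0)$.
4. Choose $d_J>K_0$ with $mK_0\,\mathrm{Lip}(A_j\vee d_J)\le\gamma_J/2$ for all noncritical $j$.

The choices for the sets not containing $j_0$ do not involve $\theta$. Once they are made, fix $\theta$ so that $mK_0\theta\le\gamma_J/2$ for all those sets, and then continue. Put $\gamma=\min_J\gamma_J>0$. None of these constants depends on $R$.

Define

$$F_J(k)=c_J+\sum_{j\in J}\phi_J(Z_k^j)+\sum_{j\in N\setminus J}A_j(\tilde Z_k^j),\qquad F(k)=\max_JF_J(k).$$

Let $F_J^+$ be $F_J$ with $A_j\vee d_J$ in place of $A_j$. At every time,

$$F\ge F_J^++I\{A_j(\tilde Z^j)<d_J\text{ for some }j\in N\setminus J\}. \tag{3.8}$$

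If the indicator vanishes, this is clear, since then $F_J^+=F_J$. Otherwise, add all such $j$ to $J$ to obtain a later set $J_1$. Since $c_{J_1}\ge c_J+m+md_J+1$, we have $F_{J_1}\ge F_J^++1$.

*Part 4. One step.* Let $J$ be the first set attaining the maximum at time $k$. Since $F(k)=F_J(k)\le F_J^+(k)$, the indicator in (3.8) vanishes at time $k$, and $F(k)=F_J^+(k)$.

Let $j\in N\setminus J$. Then $\tilde Z_k^j\ge A_j(\tilde Z_k^j)\ge d_J>K_0$, so $Z_k^j>0$. On $C_k^j$ we therefore have $Z_{k+1}^j\le0$, and the indicator in (3.8) equals 1 at time $k+1$. Also, by (3.6), (3.7) and the choices of $d_J$ and $\theta$,

$$E_k(A_j\vee d_J)(\tilde Z_{k+1}^j)-(A_j\vee d_J)(\tilde Z_k^j)\ge-\frac{\gamma_J}{2m}P_k(C_k)-\varepsilon_RI\{j=j_0\}-o(1). \tag{3.9}$$

Now let $j\in J$. From $F_J(k)\ge F_\emptyset(k)$ we get $A_j(\tilde Z_k^j)\le c_J+m$, and hence $Z_k^j<z_J-\delta$. If $Z_k^j\ge0$, then (3.5) gives $E_k\phi_J(Z_{k+1}^j)\ge2\phi_J(Z_k^j)$. If $Z_k^j<0$, then $\phi_J(Z_k^j)=0$, while $\phi_J(Z_{k+1}^j)\ge\gamma_J$ on $C_k^j$. In both cases,

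$$E_k\phi_J(Z_{k+1}^j)-\phi_J(Z_k^j)\ge\gamma_JP_k(C_k^j). \tag{3.10}$$

The gains from (3.10) and from the indicator in (3.8) total at least $\gamma_JP_k(C_k)$. Subtracting the losses (3.9), we obtain

$$E_kF(k+1)-F(k)\ge(\gamma/2)P_k(C_k)-\varepsilon_R-o(1). \tag{3.11}$$

*Part 5. Summation.* Let $X_n\in U_\kappa$, and let $\tau$ be the smaller of $n+T$ and the first exit time from $U_{2\kappa}$ after $n$. For fixed $\kappa$ and $T$, $P_n\{\tau<n+T\}\to0$ uniformly as $n\to\infty$. Moreover, $E_n|\tilde Z_\tau^j-\tilde Z_n^j|\le KT$. Every ramp satisfies

$$|A(z)-A(y)|\le d+\mathrm{Lip}(A\vee d)\,|z-y|,\qquad d>0.$$

Summing (3.11) up to $\tau$ therefore gives

$$\frac\gamma{2T}E_n\sum_{k=n}^{n+T-1}I(C_k)\le\varepsilon_R+K\sum_{j\in N}\mathrm{Lip}(A_j\vee d)+\frac{m(1+d)}T+o(1).$$

Choose $R$, then $d$, then $T_0$ large, and take $\kappa$ small. For $T\ge T_0$ and large $n$, the right side is at most $\gamma\varepsilon/2$. Q.E.D.

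## 4. Discontinuous Mean Fields

Now let $\bar h$ be only measurable and locally bounded. Define

$$\bar H(x)=\bigcap_{\delta>0}\overline{\mathrm{co}}\,\{\bar h(y):|y-x|<\delta,\ y\notin S\}.$$

If $\bar h$ is continuous off $S$, this is its Filippov regularization. For $x\in S_i$, let $\mu_i^\pm(x)$ be the lower limit of $\pm\nabla g_i(x)'\bar h(y)$ as $y\to x$ with $y\notin S$ and $\pm g_i(y)>0$.

Call $S_i$ *attracting* at $x$ if $\max(\mu_i^+,\mu_i^-)<0$. Call it *critical* if this maximum is zero, unless $\mu_i^+=\mu_i^-=0$ and $\nabla g_i(x)'\psi_0$ has infinite variance. Let $\Gamma^*$ be the closure of the set of points at which some surface is attracting or two are critical. For continuous $\bar h$, $\Gamma^*=\Gamma$.

**Theorem 2.** *Assume (H1)–(H5), with $\bar h$ measurable and locally bounded instead of continuous. Then w.p.1 $\{X_n\}$ is bounded, and every limit path is Lipschitz and satisfies $\dot X(t)\in\bar H(X(t))$ for almost every $t$ with $X(t)\notin\Gamma^*$.*

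**Proof.** Boundedness and (2.6) did not use the continuity of $\bar h$. We check Lemma 1 for $x^*\notin\Gamma^*$. Choose the sign of $g_j$ so that $\mu_j\equiv\mu_j^+(x^*)$ is the larger of the two lower limits. If both are zero, the sign is still free for Lemma 2.

Since $X_k\in S$ implies $C_k$, on $\{Z_k^j>0\}$ we have

$$e_j'\bar h(X_k)\ge\mu_j-KI(C_k)-o(1).$$

Hence, on this event, the first relation in (3.6) holds with $\ge$ in place of equality. That is enough for (3.9), where $Z_k^j>0$ and $A_j\vee d_J$ is nondecreasing. The bound $E_k|\tilde Z^j_{k+1}-\tilde Z^j_k|\le K$ used in Part 5 remains valid. So Lemma 1 and (2.7) hold off $\Gamma^*$.

Suppose a limit path stays, on $[s,t]$, in an open ball disjoint from $\Gamma^*$. By (2.7), the terms $B_k$ in (2.6) and the terms with $X_k\in S$ are negligible. Thus $[X(t)-X(s)]/(t-s)$ belongs to the closed convex hull of the values of $\bar h$ on that ball, off $S$. Shrinking the ball at a time of differentiability proves the assertion. Q.E.D.

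## 5. State Dependent Markov Noise; Two Examples

Suppose that $P_n\{\xi_n\in\cdot\}=P_{X_n}(\xi_{n-1},\cdot)$, that (H1) holds, and that $\rho_n\to1$. Write $h_x=h(x,\cdot)$. Assume the following for each compact $Q$.

(i) The kernel $P_x$ has an invariant law $\pi_x$, and $\|P_x^j(\xi,\cdot)-\pi_x\|_{TV}\le K\alpha^j$ for some $\alpha\in(0,1)$, all $x\in Q$ and all $\xi$.

(ii) On the intersection of $Q$ with each cell, the maps $x\mapsto P_x(\xi,\cdot)$, in total variation, and $x\mapsto P_xh_x(\xi)$ are uniformly continuous, uniformly in $\xi$.

Set $\bar h(x)=\pi_xh_x$ and

$$u_n(x)=\sum_{j\ge0}\frac{a_{n+j}}{a_n}\big[P_x^{j+1}h_x(\xi_{n-1})-\bar h(x)\big].$$

Since $a_{n+j}/a_n\le K\alpha^{-j/2}$, the series converges uniformly on $Q$. The Markov property gives (2.1). Each $P_x^{j+1}h_x$, and the uniform limit $\bar h$, has the continuity property in (ii). So (H3) holds. Given (H4) and (H5), Theorem 2 applies, and so does Theorem 1 if $\bar h$ is continuous.

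**Switching between samplers.** Let $\pi_xh_x$ be continuous. Suppose that each cell has its own sampler for $\pi_x$, and that (i), (ii), (H4) and (H5) hold. No relation between the kernels of adjacent cells is needed. If $\Gamma$ is empty, Theorem 1 gives the same differential equation as for exact sampling. The usual diminishing adaptation condition [17] is not assumed; an averaged form of it follows from (2.7).

**A quantized control variate.** Let $\{\xi_n\}$ be an exogenous, finite, irreducible aperiodic chain with invariant law $\pi$. Take $h(x,\xi)=h_0(x,\xi)+c(x)k(\xi)$, where $h_0$ is continuous in $x$, $\pi k=0$, and $c$ is bounded and constant on cells. Then (i) and (ii) hold, and $\bar h$ is continuous. In general both (A6) of [1] and the oscillation condition of [4] fail. Under (H4) and (H5), Theorem 1 applies.

## 6. Trapping at a Corner

**Theorem 3.** *Fix distinct hyperplanes $S_1,\dots,S_m$ in $R^r$, with normals $e_i$. Fix a centered law for $\psi_0$ having a moment of some order greater than one. The following are equivalent.*

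*(i) For every algorithm (1.1) with these data that satisfies (H1)–(H5), w.p.1 all limit paths solve (2.3).*

*(ii) Either $r\le2$, or the normals with $E|e_i'\psi_0|^2<\infty$ are all parallel.*

*If (ii) fails, then in suitable affine coordinates there is such an algorithm with $a_n=1/(n+1)$, $\bar h(x)=-x$ and $P\{X_n\to0\}=0$.*

**Proof.** Assume (ii). Distinct parallel hyperplanes are disjoint, so $\Gamma$ is empty unless $r=2$. If $r=2$, then $\Gamma$ is finite, and at each of its points $\bar h$ is orthogonal to two independent vectors. Theorem 1(a) gives (i).

Now let (ii) fail. The only bounded solution of $\dot x=-x$ on the whole line is zero, so it suffices to prove the last assertion.

*Part 1. The algorithm.* Choose coordinates in which two of the hyperplanes are $\{x^1=0\}$ and $\{x^2=0\}$, and $E|(\psi_0^1,\psi_0^2)|^2<10^{-4}$. Superscripts on vectors denote components. Put $s(x)=(\operatorname{sgn}x^1,\operatorname{sgn}x^2)$, with $\operatorname{sgn}0=1$. Let $\sigma_n=s(X_n)$ and $\sigma_{-1}=\sigma_0$. For sign vectors $\sigma,\tilde\sigma$, define

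$$b(\sigma,\tilde\sigma)=-128\big(\tilde\sigma^1I\{\sigma^2\ne\tilde\sigma^2\},\ \tilde\sigma^2I\{\sigma^1\ne\tilde\sigma^1\}\big),\qquad \hat b(\sigma,\tilde\sigma)=\big(b(\sigma,\tilde\sigma),\,I\{\sigma\ne\tilde\sigma\},0,\dots,0\big).$$

Let $\epsilon_n$ be fair signs. Let $\zeta_n$ be uniform on a large centered sphere with a small probability, and zero otherwise. Take these i.i.d. sequences independent of each other and of $\{\psi_n\}$. Set $\xi_n=(\sigma_{n-1},\sigma_n,\epsilon_n,\zeta_n)$ and

$$h(x,\xi_n)=-x+\epsilon_n(\sigma_n^1,-\sigma_n^2,0,\dots,0)+\zeta_n+\hat b(\sigma_{n-1},\sigma_n).$$

Thus a crossing of either plane is followed by a push toward the other plane and a push along the third axis.

Conditions (H2) and (H3) hold with $\bar h(x)=-x$ and $u_n(x)=\hat b(\sigma_{n-1},s(x))$, because $u_{n+1}(X_n)=0$. Condition (H5) holds with $V=|x|^2$. Since $e_i'x$ is constant on $S_i$, (H4) holds if the sphere is large enough. Fix its radius. Then take $P\{\zeta_n\ne0\}$ so small that $\chi_n=(\psi_n^1+\zeta_n^1,\psi_n^2+\zeta_n^2)$ satisfies $E|\chi_n|^2\le10^{-4}$.

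Put

$$Y_n=n(X_n^1,X_n^2),\qquad \tilde Y_n=Y_n+b(\sigma_{n-1},\sigma_n),\qquad \eta_n=\epsilon_n(\sigma_n^1,-\sigma_n^2)+\chi_n.$$

Then $Y_{n+1}=\tilde Y_n+\eta_n$.

*Part 2. A Liapunov function.* Let $q(z)=E(|\chi_0|-z)_+$. Define $\Phi$ on $[0,\infty)$ by

$$\Phi(0)=0,\qquad \Phi'(z)=1+128\int_z^\infty q\big((t-\tfrac12)_+\big)\,dt .$$

Then $\Phi$ is concave, and $1\le\Phi'\le2$ because $64(E|\chi_0|+E|\chi_0|^2)\le1$. Set

$$f(y)=|y|^2+32\,\Phi(|y^1|)\Phi(|y^2|),\qquad \Theta_n=(1+|\eta_n|^2)I\{\sigma_{n+1}\ne\sigma_n\}.$$

We claim that, for $n\ge2$,

$$E_nf(\tilde Y_{n+1})-f(\tilde Y_n)\le-1+KE_n\Theta_n+K\Theta_{n-1}. \tag{6.1}$$

Suppose first that $s(\tilde Y_n)\ne\sigma_n$. Then one component of $Y_n$ has modulus at most 128, and the other has just changed sign. Hence $1+|\tilde Y_n|\le K\Theta_{n-1}$. Since $|f(y+d)-f(y)|\le K(|y||d|+|d|^2)$, (6.1) follows.

Now suppose that $y=\tilde Y_n$ has $s(y)=\sigma_n$. Put

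$$D_i=\{\sigma_{n+1}^i\ne\sigma_n^i\},\qquad \Delta_i=\Phi(|Y_{n+1}^i|)-\Phi(|y^i|).$$

With $z=|y^i|$ and $t=\sigma_n^i\eta_n^i$, concavity gives

$$\Delta_i\le\Phi'(z)[t+2(z+t)_-]-16\,q(z)I\{t\ge1/2\}.$$

The last term comes from $-\Phi''\ge128q(z)$ on $[z,z+\frac12]$. We have $E_nt=0$, $P_n\{t\ge1/2\}\ge1/4$, and $E_n(z+t)_-\le P_n(D_i)+q(z)$. Consequently,

$$E_n\Delta_i\le4P_n(D_i). \tag{6.2}$$

If $|\chi_n|\le1/2$ and neither $D_i$ occurs, then $\Delta_1$ and $\Delta_2$ have opposite signs and moduli at least $1/2$. In all cases $|\Delta_1\Delta_2|\le2|\eta_n|^2$. Also $|\eta_n|\le4|\chi_n|$ when $|\chi_n|>1/2$. Hence

$$E_n\Delta_1\Delta_2\le-\tfrac14+33E|\chi_0|^2+2E_n\Theta_n\le-\tfrac18+2E_n\Theta_n. \tag{6.3}$$

Since $E_n|\eta_n|^2\le3$ and $\Phi(z)\le2z$, (6.2) and (6.3) yield

$$E_nf(Y_{n+1})-f(y)\le-1+256\big[|y^2|P_n(D_1)+|y^1|P_n(D_2)\big]+KE_n\Theta_n. \tag{6.4}$$

It remains to add the push. On $D_1$, it changes the square of the second component by $-256|Y_{n+1}^2|+128^2$, and symmetrically on $D_2$. It changes the product term of $f$ by at most $K(1+|\eta_n|)$, because $|Y_{n+1}^i|\le|\eta_n|$ on $D_i$. Thus

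$$f(\tilde Y_{n+1})-f(Y_{n+1})\le-256\big[|y^2|I(D_1)+|y^1|I(D_2)\big]+K\Theta_n .$$

Together with (6.4), this proves (6.1).

*Part 3. Conclusion.* Let $N_n$ be the number of $k<n$ with $\sigma_{k+1}\ne\sigma_k$. Since $|\eta_n|\le2+|\chi_n|$ and $\chi_n$ is square integrable, truncation gives a $K_2$ such that

$$2KE_n\Theta_n\le\tfrac12+K_2P_n\{\sigma_{n+1}\ne\sigma_n\},$$

where $K$ is the constant in (6.1). Sum (6.1) and use $f\ge0$. For each $k\geq2$ we obtain $\liminf_nE_kN_n/n\ge c\equiv1/(2K_2)$.

As $N_n/n\le1$, the reverse Fatou lemma gives $E_k\limsup_nN_n/n\ge c$. Letting $k\to\infty$ shows that $\limsup_nN_n/n\ge c$ w.p.1. Finally,

$$nX_n^3=N_{n-1}+\sum_{k<n}(\psi_k^3+\zeta_k^3).$$

By the strong law, $\limsup_nX_n^3\ge c>0$ w.p.1. Q.E.D.

**Remark.** The nondegeneracy in (H4) cannot be omitted, even when $r=1$ and $\Gamma$ is empty. Take $\psi_n=0$, $a_n=1/(n+1)$, $\sigma_n=\operatorname{sgn}X_n$, $\sigma_{-1}=-1$, $X_0=0$, and

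$$h=1-x-3I\{\sigma_{n-1}=-1,\ \sigma_n=1\}.$$

Then $\bar h(x)=1-x$. But $nX_n$ cycles through $0,-2,-1$, so $X_n\to0$, which is not a zero of $\bar h$.
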